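# Optimal Speed Up of Parallel Global Search with Few or No Exchanges of Information

Claude

*Autonomous unpublished manuscript*

In this paper, the cost of Lipschitz global optimization is determined for $p$ processors that pool their results only $R-1$ times during the search, or never. The Lipschitz bound is known, evaluations are exact, and a randomized method must find an $\varepsilon$-solution with probability at least $1/2$. For every bound on the volumes of the sublevel sets, every $p$, and every $R$, an explicit formula gives the optimal worst-case number of trials per processor between exchanges, within a factor $O(R\log^3(1/\varepsilon))$ in fixed dimension $N$. One algorithm attains the upper bound without knowing the volume bound, $p$, or $R$. For the power classes of sequential complexity $\varepsilon^{-d}$, $0<d<N$, the cost without exchanges is found within a constant factor, provided $p\le\varepsilon^{-(N-\kappa)}$ for a fixed $\kappa>0$. On these classes, linear speed up without communication is possible if and only if $p=O(\varepsilon^{-d^2/N})$. Beyond this threshold the optimal time decreases as $p^{-1/2}$, then as $p^{-1/3}$, and so on.

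**KEY WORDS:** Global optimization; parallel asynchronous computations; communication; lower bounds; speed up.

## 1. INTRODUCTION

We study the global optimization problem

$$f^*=\min\{f(y):y\in D\},\qquad D=[0,1]^N, \tag{1}$$

where $f$ has a known Lipschitz bound, normalized so that

$$|f(y)-f(y')|\le\|y-y'\|_\infty . \tag{2}$$

A *trial* is an exact evaluation of $f$ at one point. A search *succeeds* if one of its trials has a value at most $f^*+\varepsilon$.

The sequential complexity of this problem is well understood (see Perevozchikov [16]; Hansen, Jaumard, and Lu [9]; Munos [15]; Bachoc, Cesari, and Gerchinovitz [3]; and Zhao [20]). It is governed by the volumes of the sets $\{f\le f^*+\delta\}$. If these volumes are $O(\delta^{N-d})$, $0<d<N$, then the worst case requires about $\varepsilon^{-d}$ trials.

Sergeyev and Grishagin [18], continuing the study of parallel characteristical methods (see Grishagin, Sergeyev, and Strongin [8]), proposed to parallelize the search through the nested optimization scheme. This scheme hands whole subproblems to separate groups of processors, which solve them independently. The subproblems take different times, so those authors removed the synchronization between them. Their nonredundancy theorem concerns two processors, one variable, and two competing minima. Their core algorithm updates a common data base after every trial, and their experiments assume that this costs nothing.

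That work leads to a general question: *how much speed up can be obtained from processors that work independently, and how often must they exchange information?* Independent processors do not wait for each other, however the trial times vary from point to point. On the other hand, each of them must discover for itself where trials are needed.

Later results do not answer this question. The analyses of asynchronous Bayesian optimization (see Kandasamy *et al.* [11]) and of Lipschitz bandits with batched or delayed feedback (see Feng, Huang, and Wang [5]; Liu, Chen, and Huang [14]) have one decision maker, rather than many processors adapting to private results. The parallel branch and bound of Karp and Zhang [12] redistributes work throughout the computation.

Three other lines of work are closer. Fischetti, Monaci, and Salvagnin [6] let all processors repeat the top of a search tree and divide the rest without communication. Fraigniaud, Korman, and Rodeh [7] analyze noncommunicating searchers on a fixed list. Hillel *et al.* [10] and Tao, Zhang, and Zhou [19] relate speed up to rounds of communication in selecting the best of finitely many noisy alternatives. To our knowledge, matching bounds of this kind have not been obtained for problem (1).

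We answer the question, within a factor $O(R\log^3(1/\varepsilon))$ in fixed dimension, for every bound on the sublevel volumes, every number $p$ of processors, and every number $R-1$ of exchanges. The lower bound covers all randomized methods and hence every way of forming independent subproblems.

For the volume bound $O(\delta^{N-d})$, no exchanges, and $p\le\varepsilon^{-(N-\kappa)}$ with fixed $\kappa>0$, we remove the logarithms. The optimal worst-case number of trials per processor is then of order

$$\max_{m\ge1}\left(\frac{\varepsilon^{-N(1-\beta^m)}}{p}\right)^{1/m},\qquad \beta=1-\frac dN . \tag{3}$$

The term $m=1$ is the ideal value $\varepsilon^{-d}/p$. The other terms measure the price of not communicating.

Section 2 defines the model and the quantity that expresses the answer. The algorithm is described in Section 3. Upper and lower bounds are proved in Section 4. Section 5 derives (3) and its consequences and treats processors of unequal speeds. Section 6 lists the questions left open.

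## 2. INDEPENDENT SUBPROBLEMS AND PARALLEL COMPUTATIONS

An *$R$-stage method* uses $p$ processors, each of which performs at most $T$ trials in each of $R$ stages. A trial point may depend on all results of earlier stages, on the results obtained by the same processor in the current stage, and on random numbers, which may be shared. The best trial is collected at the end. Thus there are $R-1$ exchanges, of unlimited size, and $R=1$ means no communication during the search.

For example, the synchronous nested scheme of [18] with parallelization degrees $(p,1,\dots,1)$ has this form, with one stage per outer iteration. The model also covers asynchronous message passing with latency. If a trial takes one time unit and a message takes $T$ units, then any method running for time $RT$ is an $R$-stage method, because a message received before time $rT$ was sent before time $(r-1)T$.

A *profile* is a nondecreasing function $V:(0,1]\to(0,1]$ with $V(\delta)\ge\delta^N$. Fix a constant $A\ge10^N$. The class $\mathcal F(V)$ consists of the functions that satisfy (2) and

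$$\operatorname{vol}\{y\in D:f(y)\le f^*+\delta\}\le A\,V(\delta),\qquad 0<\delta\le1. \tag{4}$$

No regularity of $V$ is assumed. For any $f$ satisfying (2), the left side of (4) is itself a profile, so every function determines such a class.

Let $\varepsilon=2^{-n}$ with an integer $n\ge1$. Denote by $T_R^*(p)$ the least $T$ for which some $R$-stage method succeeds with probability at least $1/2$ on every $f\in\mathcal F(V)$.

The integers $0,\dots,n$ are called *levels*. Put

$$v_k=2^{Nk}V(2^{-k}),\qquad s(j,k)=\min\{2^{N(k-j)},v_k\},\quad j<k. \tag{5}$$

Up to constants, $v_k$ bounds the number of nearly optimal cubes at scale $2^{-k}$, and $s(j,k)$ bounds the number of them inside one cube of scale $2^{-j}$. Note that $v_0=1$ and $1\le v_k\le2^{N(k-j)}v_j$ for $j\le k$.

A *ladder* of length $m\ge1$ is a sequence of levels $k_1<\dots<k_m$. Its *weight* is

$$w(k_1,\dots,k_m)=v_{k_1}\prod_{i=2}^m s(k_{i-1},k_i). \tag{6}$$

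For an interval $I$ of levels, let

$$\tau(I)=\max\left\{\left(\frac{w(k_1,\dots,k_m)}p\right)^{1/m}:\ m\ge1,\ k_1<\dots<k_m\text{ in }I\right\}, \tag{7}$$

with $\tau(\emptyset)=0$. Finally, define

$$\Theta_R=\min_{I_1,\dots,I_R}\ \max_{1\le r\le R}\tau(I_r), \tag{8}$$

where the minimum is over partitions of $\{0,\dots,n\}$ into $R$ consecutive, possibly empty, intervals. We shall show that $\Theta_R$ governs $T_R^*(p)$.

## 3. THE CORE RANDOMIZED ALGORITHM

A *cube of level $k$* is a dyadic subcube of $D$ with side $r_k=2^{-k}/8$. Its *children* are the $2^N$ cubes of level $k+1$ inside it. To *evaluate* a cube is to perform a trial at its center, and the result is the *value* of the cube.

A cube of level $k$ is *low* if it lies in $\{f\le f^*+2^{-k}\}$. Put $H=8^NA$. By (4), there are at most $Hv_k$ low cubes of level $k$, and at most $Hs(j,k)$ of them lie in a given cube of level $j<k$.

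The *sequential prototype* is the usual branch and bound method. Its list $P_0$ contains all cubes of level 0. At level $k$ it evaluates the cubes of $P_k$ and retains those whose values are within $r_k/2$ of the smallest one. The children of the retained cubes form $P_{k+1}$.

A cube containing a global minimizer has value at most $f^*+r_k/2$, so it is always retained. Consequently, every retained cube has value at most $f^*+r_k$, and all cubes of $P_k$ are low. Evaluating $P_0,\dots,P_n$ guarantees success.

The core algorithm, called a *descent*, is executed by one processor. Its input consists of a starting level $a$, the list $P_a$, and positive integer *widths* $W_a,\dots,W_n$.

**Step 1.** Set $k=a$ and $Y_a=P_a$.

**Step 2.** Choose a uniformly random subset $X_k\subset Y_k$ of size $\min\{W_k,|Y_k|\}$.

**Step 3.** Evaluate the cubes of $X_k$. Stop if $k=n$.

**Step 4.** Retain the cubes of $X_k$ whose values are within $r_k$ of the smallest value in $X_k$.

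**Step 5.** Let $Y_{k+1}$ consist of the children of the retained cubes. Increase $k$ by one and return to Step 2.

The *algorithm of independent descents* (AID) works as follows. At the beginning of a stage, the prototype is replayed on the pooled results up to the first level $a$ whose list $P_a$ has not been completely evaluated. If there is no such level, the search stops. Otherwise, every processor executes an independent descent from level $a$ with widths $W_k=\lfloor T/(n+1)\rfloor$.

**Remark 1.** The AID does not use $V$, $A$, $p$, or $R$. Its trial points do not depend on the trial times, and within a stage no processor needs anything from another. If every trial takes at most $t_{\max}$ time units, then the trials of a stage take at most $Tt_{\max}$.

**Remark 2.** Keeping a bounded random population in a tree is a known idea (see Knuth [13]; Aldous and Vazirani [1]; and Rubinstein [17]). The change of measure and the expansion used in Lemma 1 below have counterparts in the theory of particle filters (see Cérou, Del Moral, and Guyader [4]; Andrieu, Lee, and Vihola [2]). The contribution here is that the resulting bound is nearly the best possible for all parallel methods.

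## 4. SUCCESS AND OPTIMALITY CONDITIONS

A processor does not know $f^*$ and may spend its trials far from the optimum. The next lemma uses the fact that its comparisons are accurate as long as its sample contains one cube retained by the prototype.

**Lemma 1.** *Let $f\in\mathcal F(V)$, $a\le l\le n$, and $Q\in P_l$. A descent from level $a$ evaluates $Q$ with probability at least $1/Z$, where*

$$Z=1+\sum_{m\ge1}\ \sum_{a\le k_1<\dots<k_m\le l}w(k_1,\dots,k_m)\prod_{i=1}^m\frac H{W_{k_i}}. \tag{9}$$

*The probability is one if $W_k\ge Hv_k$ for $a\le k\le l$.*

*Proof.* Let $Q_k$ be the cube of level $k$ containing $Q$. Consider the *forced descent*, in which $X_k$, $a\le k\le l$, is uniform among the subsets of the prescribed size that contain $Q_k$.

We check that it is well defined and that all its lists consist of low cubes. The list $Y_a=P_a$ contains $Q_a$ and consists of low cubes. For $k<l$, the prototype retains $Q_k$, so the value of $Q_k$ is at most $f^*+r_k$. Hence Step 4 retains $Q_k$, and $Q_{k+1}\in Y_{k+1}$. Every cube retained in Step 4 has value at most $f^*+2r_k$. On such a cube, $f-f^*\le5r_k/2<2^{-k-1}$, so its children are low.

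Put

$$\theta_k=|X_k|/|Y_k|,\qquad Z_k=\prod_{i=a}^k\theta_i^{-1},\qquad Z_{a-1}=1,$$

and let $E'$ denote expectation for the forced descent. Consider a history in which every $Q_k$ is sampled. Its probability in the true descent equals its probability in the forced descent divided by $Z_l$. By Jensen's inequality,

$$\Pr(Q\text{ is evaluated})=E'(1/Z_l)\ge1/E'Z_l. \tag{10}$$

If all $W_k\ge Hv_k$, then $Z_l=1$, which proves the last assertion.

In general, set $g_k=E'(Z_k-Z_{k-1})\ge0$. Since $\theta_k^{-1}-1\le|Y_k|/W_k$,

$$g_k\le W_k^{-1}E'(Z_{k-1}|Y_k|). \tag{11}$$

Fix a low cube $U$ of level $k$, and let $U_i$ be the cube of level $i$ containing it. Let $j(U)$ be the largest $j\in[a,k-1]$ with $U_j=Q_j$, or $a-1$ if there is none.

For $j(U)<i<k$, suppose that $U_i\in Y_i$. Given the history before $X_i$ is drawn, the cube $U_i$ enters $X_i$ with probability $(|X_i|-1)/(|Y_i|-1)\le\theta_i$. This history determines $Z_i$. Therefore,

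$$E'\big(Z_i\mathbf 1\{U_{i+1}\in Y_{i+1}\}\big)\le E'\big(Z_i\mathbf 1\{U_i\in X_i\}\big)\le E'\big(Z_{i-1}\mathbf 1\{U_i\in Y_i\}\big).$$

Iterating gives

$$E'\big(Z_{k-1}\mathbf 1\{U\in Y_k\}\big)\le E'Z_{j(U)}=1+\sum_{j=a}^{j(U)}g_j .$$

Sum this inequality over the low cubes $U$. The term $g_j$ occurs only for cubes $U\subset Q_j$, so (11) yields

$$g_k\le\frac H{W_k}\Big(v_k+\sum_{j=a}^{k-1}g_j\,s(j,k)\Big).$$

By induction, $g_k$ is at most the sum of the terms of (9) whose ladder ends at $k$. Thus $E'Z_l=1+\sum_kg_k\le Z$, and (10) completes the proof. □

**Theorem 1.** *Let $L=N(n+3)+2$ and*

$$T\ge(n+1)\lceil2H(n+1)L\,\Theta_R\rceil .$$

*For every $f\in\mathcal F(V)$, with probability at least $1/2$, the AID performs all trials of the sequential prototype within $R$ stages. In that event it succeeds, and the pooled results certify the success.*

*Proof.* Take a partition $I_1,\dots,I_R$ attaining (8), and let $W$ be the common width. Suppose that the lists of all levels preceding $I_r$ have been evaluated before stage $r$. Condition on the earlier stages and consider an unevaluated cube $Q\in P_l$ with $l\in I_r$. The starting level $a$ of the stage satisfies $[a,l]\subset I_r$. Hence every ladder of length $m$ in $[a,l]$ has weight at most $p\Theta_R^m$.

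If $p<L$, then $Hv_k\le Hp\Theta_R\le W$ on $[a,l]$, and $Q$ is evaluated with probability one. If $p\ge L$, we use the fact that there are at most $(n+1)^m$ ladders of length $m$ to obtain

$$Z\le1+p\sum_{m\ge1}(2L)^{-m}\le1+p/L .$$

All $p$ descents then miss $Q$ with probability at most

$$(1-1/Z)^p\le(1+L/p)^{-p}\le2^{-L}.$$

There are fewer than $2^{N(n+3)+1}=2^{L-1}$ cubes of levels $0,\dots,n$. A union bound shows that, with probability at least $1/2$, the levels of $I_r$ are complete after stage $r$ for every $r$. Replaying the prototype verifies that all its trials have been performed. □

We now turn to arbitrary methods. An elementary fact is needed first.

**Lemma 2.** *Let $s$ objects, exactly one of them marked, be placed in $s$ boxes by a uniformly random permutation. A procedure adaptively opens distinct boxes. If $J$ is a stopping time for this procedure, then the marked object is found at one of the steps $J+1,\dots,J+t$ with probability at most $t/s$.*

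*Proof.* Extend the procedure until all boxes are open. Let $M_j=1/(s-j)$ if the marked object has not been found in $j$ steps, and $M_j=0$ otherwise. Then $M_j$ is the conditional probability of finding it at step $j+1$. It is also a nonnegative supermartingale with $M_0=1/s$. Optional stopping gives $EM_{J+u}\le1/s$ for $u=0,\dots,t-1$. □

Distances below are taken in the maximum norm. A point *touches* a cube of side $\rho$ if its distance from the cube is less than $2\rho$. A point touches at most $5^N$ dyadic cubes of a given side. If it touches a cube, it touches every larger cube containing that one.

**Lemma 3.** *For every ladder $k_1<\dots<k_m$, there exist a random function $f\in\mathcal F(V)$ and random dyadic cubes $c_1\supset\dots\supset c_m$, where $c_i$ has side $2^{-k_i}$, with the following properties.*

*(i) If $y$ does not touch $c_m$, then $f(y)>f^*+\varepsilon$.*

*(ii) Fix a deterministic method, a stage, and a processor that performs at most $T$ trials in this stage. Let $1\le a\le b\le m$. The probability that no trial of an earlier stage touches $c_a$ and that this processor touches $c_b$ in this stage is at most*

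$$\frac{(10^NT)^{\,b-a+1}}{w(k_a,\dots,k_b)}. \tag{12}$$

*Proof. Construction.* Let $\nu_k$ be the largest power of $2^N$ not exceeding $v_k$. Then $\nu_k\le2^{N(k-j)}\nu_j$ for $j\le k$. Put

$$\sigma_1=\nu_{k_1},\qquad\sigma_i=\min\{2^{N(k_i-k_{i-1})},\nu_{k_i}\},\quad i\ge2 .$$

We construct $m$ *layers*. Layer $i$ consists of $\nu_{k_i}$ dyadic cubes of side $2^{-k_i}$, called *cells*.

The cells of layer 1 fill a cube at the lowest corner of $D$. Given layer $i<m$, select $\nu_{k_{i+1}}/\sigma_{i+1}$ of its cells uniformly at random. This number is an integer between 1 and $\nu_{k_i}$. In each selected cell, place $\sigma_{i+1}$ cells of layer $i+1$ so that they fill a cube at its lowest corner.

Finally, select one cell $c_m$ of layer $m$ uniformly. Let $y^*$ be its lowest corner, and let $c_i$ be the cell of layer $i$ containing $c_m$.

For $0\le k<k_m$, let $E_k$ be the union of the cells of the first layer $i$ with $k_i>k$. For $k\ge k_m$, let $E_k=\{y^*\}$. These sets decrease with $k$. Define

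$$f(y)=\sum_{k=0}^\infty\min\big\{2^{-k},\ (\operatorname{dist}(y,E_k)-2^{-k})^+\big\}. \tag{13}$$

Then $f^*=f(y^*)=0$. If $y$ does not touch $c_m$, all terms with $k\ge k_m$ take their largest values, and $f(y)\ge2^{1-k_m}>\varepsilon$. This proves (i).

*Membership in the class.* The $k$th term of (13) is 1-Lipschitz and takes one of its two extreme values outside the set

$$\{y:2^{-k}<\operatorname{dist}(y,E_k)<2^{1-k}\}.$$

These sets are pairwise disjoint. Indeed, $\operatorname{dist}(y,E_j)<2^{1-j}$ with $j>k$ implies $\operatorname{dist}(y,E_k)<2^{-k}$. Along any segment, therefore, at almost every point at most one term has a nonzero derivative. This proves (2).

Let $2^{-k-1}\le\delta<2^{-k}$. We claim that $E_k$ is covered by dyadic cubes of side $2^{-k}$ with total volume at most $2^NV(\delta)$. If one cube suffices, this follows from $V(\delta)\ge\delta^N$.

Otherwise, $E_k$ is the union of a layer $i$ with $k_i>k$. By the definition of $\sigma_i$, this union is either a single dyadic cube, here of side greater than $2^{-k}$, or a union of whole cells of layer $i-1$, whose side is at least $2^{-k}$. In both cases it is exactly a union of dyadic cubes of side $2^{-k}$. Its volume is

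$$\nu_{k_i}2^{-Nk_i}\le V(2^{-k_i})\le V(\delta),$$

which proves the claim.

The inequality $f(y)\le\delta$ implies $\operatorname{dist}(y,E_k)<2^{1-k}$. Thus $\{f\le\delta\}$ has volume at most $5^N2^NV(\delta)$. The case $\delta=1$ is trivial, so (4) holds.

*Symmetry and locality.* The *content* of a cell records whether it is selected, together with all cells and selections of later layers inside it, up to translation. In layer $i$, we regard the content of $c_i$ as marked. Two observations will be used.

First, every selection is uniform over a whole layer. Given the positions of the cells of layers $1,\dots,i$, the distribution is therefore invariant under permutations of the contents of the cells of layer $i$.

Second, given these positions, $f(y)$ is determined by the contents of the cells of layer $i$ that $y$ touches. Indeed, the terms of (13) with $k<k_i$ depend only on the positions. A term with $k\ge k_i$ depends only on the part of $E_k$ at distance less than $2^{1-k_i}$ from $y$. Thus a trial can be simulated by opening at most $5^N$ cells of layer $i$.

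*Proof of (ii).* For $i\ge a$, let $G_i$ be the event that $c_a$ is untouched before the given stage and that the given processor touches $c_i$ during it. These events decrease with $i$.

Condition on the positions of layers $1,\dots,a$ and on the unordered collection of contents of layer $a$. Simulate the earlier stages and then the given processor, opening the cells of layer $a$ as they are touched. The number of cells opened for the earlier stages is a stopping time. Lemma 2 gives

$$\Pr(G_a)\le5^NT/\nu_{k_a}.$$

Now let $i>a$. Condition on the positions of layers $1,\dots,i$, on the identity of $c_{i-1}$, on the contents of the cells of layer $i$ outside $c_{i-1}$, and on the unordered collection of contents of the $\sigma_i$ cells inside it. Only the arrangement of these last contents remains random, and it is uniform.

This arrangement affects no trial that fails to touch $c_{i-1}$. If $G_{i-1}$ holds for one arrangement, then the earlier stages are the same for all arrangements. So are the trial points of the given processor, up to and including the first one that touches $c_{i-1}$. Hence the conditioning determines whether $G_{i-1}$ holds.

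On $G_{i-1}$, none of the $\sigma_i$ cells is opened in an earlier stage, and the given processor opens at most $5^NT$ of them. Lemma 2 with $J=0$ gives

$$\Pr(G_i)\le(5^NT/\sigma_i)\Pr(G_{i-1}).$$

Since $\nu_{k_a}\ge2^{-N}v_{k_a}$ and $\sigma_i\ge2^{-N}s(k_{i-1},k_i)$, the estimate (12) follows. □

**Theorem 2.** *If $T\le\Theta_R/(3\cdot10^NR)$, then every randomized $R$-stage method succeeds with probability at most $1/3$ on some $f\in\mathcal F(V)$.*

*Proof.* We first show that there are levels satisfying

$$0=b_0\le b_1\le\dots\le b_R\le n,\qquad\tau([b_{r-1},b_r])\ge\Theta_R,\quad1\le r\le R. \tag{14}$$

Choose each $b_r$ as small as possible. If some $b_r$ did not exist, the intervals $[b_0,b_1-1],\dots,[b_{r-2},b_{r-1}-1],[b_{r-1},n]$ would partition the levels into at most $R$ parts, each with $\tau<\Theta_R$. This contradicts (8).

Choose in $[b_{r-1},b_r]$ a ladder $\ell_r$ of some length $m_r$ with $w(\ell_r)\ge p\Theta_R^{m_r}$. The union of these ladders is a ladder in which each $\ell_r$ is a block of consecutive elements. Neighboring blocks may share an endpoint. Apply Lemma 3 to the union, and fix the random numbers of the method.

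If the method succeeds, it touches the last cube of $\ell_R$. Let $r$ be the first index such that the last cube of $\ell_r$ is touched by the end of stage $r$. The first cube of $\ell_r$ is then untouched before stage $r$. For $r=1$ this is trivial, and for $r>1$ it holds because this cube lies in the last cube of $\ell_{r-1}$.

Thus some processor realizes the event of Lemma 3(ii) for the block $\ell_r$ in stage $r$. The probability of success is at most

$$\sum_{r=1}^R\frac{p\,(10^NT)^{m_r}}{w(\ell_r)}\le\sum_{r=1}^R(3R)^{-m_r}\le\frac13 .$$

Averaging over the random numbers of the method and then choosing a realization of $f$ completes the proof. □

**Corollary 1.** *There is a constant $C=C(N,A)$ such that, for every profile $V$ and all positive integers $p$, $R$, and $n$,*

$$\frac{\max\{1,\Theta_R\}}{3\cdot10^NR}\ \le\ T_R^*(p)\ \le\ Cn^3\max\{1,\Theta_R\}. \tag{15}$$

*The upper bound is attained by the AID.*

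*Proof.* Combine Theorems 1 and 2 with the inequality $T_R^*(p)\ge1$. □

## 5. SPEED UP FOR POWER PROFILES

In this section, except in Remark 3,

$$V(\delta)=\delta^{N-d},\qquad0<d<N,\qquad\beta=1-d/N,\qquad S=\varepsilon^{-d}. \tag{16}$$

Thus $v_k=2^{dk}$. For example, a smooth function satisfying (2) whose global minimizers are interior and nondegenerate belongs to the class with $d=N/2$ for a suitable $A$. Put

$$S_m=\varepsilon^{-N(1-\beta^m)}=\prod_{i=0}^{m-1}S^{\beta^i},\qquad m\ge0.$$

By (5) and (6), every ladder contained in $[a,b]$ satisfies

$$w\le2^{N(b-\beta a)}. \tag{17}$$

The next lemma shows that the heaviest ladders are close to geometric progressions.

**Lemma 4.** *Let a ladder consist of the levels $b\ge x_0>x_1>\dots>x_{m-1}$, and put $\gamma_m=N\beta^m(1-\beta)/m$. Then*

$$\log_2w\le N(1-\beta^m)b-\gamma_m\sum_{i=0}^{m-1}|x_i-\beta^ib|. \tag{18}$$

*If the levels $x_i=\lfloor\beta^in\rfloor$, $0\le i<m$, are distinct, their ladder has weight at least $2^{-Nm}S_m$.*

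*Proof.* Put $e_0=x_0-b\le0$ and $e_j=x_j-\beta x_{j-1}$ for $j\ge1$. Then

$$x_i=\beta^ib+\sum_{j\le i}\beta^{i-j}e_j,\qquad\min\{x_i-x_{i+1},(1-\beta)x_i\}=(1-\beta)x_i-e_{i+1}^+ .$$

Substitution in (6) gives

$$\frac{\log_2w}N=(1-\beta^m)b-\sum_{j=0}^{m-1}\big(\beta^{m-j}e_j^++(1-\beta^{m-j})e_j^-\big),$$

where $e^+$ and $e^-$ are the positive and negative parts of $e$. All coefficients in the sum lie between $\beta^m(1-\beta)$ and 1. Since $|x_i-\beta^ib|\le\sum_j|e_j|$, we obtain (18). For the second assertion, take $b=n$ and note that all $|e_j|\le1$. □

**Theorem 3.** *Assume (16), fix $\kappa>0$, and let $1\le p\le\varepsilon^{-(N-\kappa)}$. Then*

$$T_1^*(p)\asymp\Gamma,\qquad\Gamma=\max_{m\ge1}(S_m/p)^{1/m}, \tag{19}$$

*with constants depending only on $N$, $d$, $A$, and $\kappa$.*

*Proof.* Choose $m_1\ge1$ with $N\beta^{m_1}\le\kappa/2$, and put $\alpha=\kappa/(2m_1)$ and $M=\lceil4N/\alpha\rceil$. The term with index $m_1$ shows that $\Gamma\ge2^{\alpha n}$. Since $S_m\le2^{Nn}$, the maximum in (19) is attained at some $m\le M$.

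For large $n$, the levels $\lfloor\beta^in\rfloor$, $i<M$, are distinct. Lemma 4 then gives $\Theta_1\ge2^{-N}\Gamma$, and Theorem 2 gives the lower bound. For the remaining $n$, the quantity $\Gamma$ is bounded and $T_1^*(p)\ge1$.

For the upper bound, let every processor execute one independent descent from level 0 with widths

$$W_k=\big\lceil C_0\Gamma\,2^{-\eta\rho(k)}\big\rceil,\qquad\rho(k)=\min_{0\le i<M}|k-\beta^in|,\qquad\eta=\tfrac12\min\{\alpha,\gamma_M\}.$$

The constant $C_0$ is chosen below. Put $G=2/(1-2^{-\eta})$, so that $\sum_{k\in\mathbb Z}2^{-\eta|k-x|}\le G$ for every real $x$. A descent performs at most $n+1+C_0MG\,\Gamma=O(\Gamma)$ trials.

We estimate (9) for a cube of level $n$ containing a global minimizer. For $m\le M$, use (18), the inequality $S_m\le p\Gamma^m$, and $\rho(x_i)\le|x_i-\beta^in|$. The ladders of length $m$ contribute at most

$$p\,(H/C_0)^m\sum_{x_0,\dots,x_{m-1}}2^{-\eta\sum_i|x_i-\beta^in|}\le p\,(HG/C_0)^m .$$

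For $m>M$, we have $w\le2^{Nn}\le2^{\alpha nm/4}$ and $W_k\ge C_02^{\alpha n/2}$. The contribution is at most

$$\big(H(n+1)2^{-\alpha n/4}/C_0\big)^m .$$

Choose $C_0$, independently of $n$ and $p$, so that the bases of both powers are at most $1/2$. Then $Z\le1+p$. By Lemma 1, some processor succeeds with probability at least $1-(1+1/p)^{-p}\ge1/2$. □

**Corollary 2.** *Under (16), $T_1^*(1)\asymp S$. As $\varepsilon\to0$, linear speed up without exchanges, that is, $T_1^*(p)=O(S/p)$, holds if and only if*

$$p=O(\varepsilon^{-d^2/N}).$$

*Proof.* Note that $\varepsilon^{-d^2/N}=S^{1-\beta}$. If $p\le S^{1-\beta}$, then $S/p\ge S^\beta$, so $S_m/p\le(S/p)^m$ for every $m$. Thus $\Gamma=S/p$, and Theorem 3 applies. Leaving some processors unused extends the upper bound to $p=O(S^{1-\beta})$.

Conversely, for large $n$ and any $p$, Lemma 4 with $m=2$ and Theorem 2 give

$$T_1^*(p)\ge c\,(S^{1+\beta}/p)^{1/2}=c\,\frac Sp\left(\frac p{S^{1-\beta}}\right)^{1/2}$$

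with a constant $c>0$. □

The number $\Gamma$ is the least $t$ for which $\prod_{i<m}(S^{\beta^i}/t)\le p$ for all $m$. Hence the $m$th term of (19) is the largest when $S^{\beta^m}\le\Gamma\le S^{\beta^{m-1}}$. Table I shows the first three regimes for $d=N/2$.

**Table I.** Optimal Orders without Exchanges for $d=N/2$

| Number of processors | Trials per processor | Speed up |
|---|---|---|
| $1\le p\le S^{1/2}$ | $S/p$ | $p$ |
| $S^{1/2}\le p\le S$ | $S^{3/4}p^{-1/2}$ | $S^{1/4}p^{1/2}$ |
| $S\le p\le S^{11/8}$ | $S^{7/12}p^{-1/3}$ | $S^{5/12}p^{1/3}$ |

A few exchanges move the threshold considerably.

**Corollary 3.** *Under (16), the following assertions hold.*

*(i) If $p\le\varepsilon^{-(d-N\beta^R)}$, then $T_R^*(p)=O(n^3S/p)$.*

*(ii) Let $d=N/2$. If $p\le S^{4/5}$, then $T_2^*(p)=O(n^3S/p)$. For all $p$ and large $n$, we have $T_2^*(p)\ge c\,(S/p)(p/S^{4/5})^{1/2}$ with $c=c(N)>0$.*

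*Proof.* Put $t=S/p$. In case (i), $t\ge\varepsilon^{-N\beta^R}\ge1$. Suppose that $\Theta_R>t$, and take the levels (14). A ladder attaining $\tau([b_{r-1},b_r])$ has length at least two, because $v_k\le S=pt$. By (17),

$$2^{N(b_r-\beta b_{r-1})}>pt^2=St,\qquad1\le r\le R.$$

Iterating gives $2^{Nb_R}>tS_R\ge2^{Nn}$, which is impossible. Thus $\Theta_R\le t$, and (15) applies.

For (ii), let $a=\lfloor4n/5\rfloor$. If $p\le S^{4/5}$, then $pt^m\ge S^{1+(m-1)/5}$. By (18), a ladder of length $m$ in $[0,a]$ has weight at most $S^{(8/5)(1-2^{-m})}\le pt^m$. A ladder in $[a+1,n]$ has weight at most $S$ if $m=1$, and at most $S^{6/5}$ otherwise, by (17). Hence $\Theta_2\le t$.

Conversely, in any partition into two intervals, one interval contains $[0,a]$ or $[a,n]$. The ladders $(\lfloor a/2\rfloor,a)$ and $(a,n)$ both have weights of order $S^{6/5}$. Thus $\Theta_2\ge c'(S^{6/5}/p)^{1/2}$, and Theorem 2 completes the proof. □

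By (i), for each fixed $\zeta>0$, a number of exchanges independent of $\varepsilon$ gives linear speed up, apart from logarithms, for all $p\le S^{1-\zeta}$.

We next consider processors that advance at unrelated and unknown speeds. Define

$$\psi(t)=\inf_{m\ge0}\frac{t^m}{S_m}.$$

Thus $\psi(t)=\prod_{i\ge0}\min\{1,t/S^{\beta^i}\}$ for $t\ge1$, and $\psi(t)=0$ for $0\le t<1$.

**Theorem 4.** *Assume (16), let there be no exchanges, and fix positive integers $T_1,\dots,T_p$.*

*(i) Let each processor execute independent descents from level 0 with constant widths $1,2,4,\dots$. For every $f\in\mathcal F(V)$, the first $T_j$ trials of the processors $j=1,\dots,p$ contain a successful trial with probability at least*

$$1-\exp\Big(-\frac1e\sum_{j=1}^p\psi\Big(\frac{T_j}{4H(n+1)^2}\Big)\Big).$$

*(ii) Any method in which processor $j$ performs at most $T_j$ trials, even one that knows these numbers, succeeds on some $f\in\mathcal F(V)$ with probability at most $\sum_j\psi(20^NT_j)$.*

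*Proof.* For (i), put $t_j=T_j/(4H(n+1)^2)$. Processors with $t_j<1$ may be ignored. Any other processor completes, within $T_j$ trials, a descent of width at least $T_j/(4(n+1))$. There are at most $(n+1)^m/m!$ ladders of length $m$, each of weight at most $S_m$ by (18). Hence

$$Z\le\sum_{m\ge0}\frac{S_m}{m!\,t_j^m}\le\frac e{\psi(t_j)}.$$

Lemma 1 and independence give the assertion.

For (ii), let $m_0$ be the largest number such that the levels $\lfloor\beta^in\rfloor$, $i<m_0$, are distinct. Apply Lemma 3 to their ladder. Using its last $m$ elements and Lemma 4, we see that processor $j$ succeeds with probability at most $(20^NT_j)^m/S_m$ for $1\le m\le m_0$. This is also trivially true for $m=0$.

The maximality of $m_0$ implies $(1-\beta)\beta^{m_0-1}n<1$, so $S^{\beta^i}<2^N$ for $i\ge m_0$. The infimum defining $\psi(20^NT_j)$ is therefore attained at some $m\le m_0$. Summing over the processors and averaging as in Theorem 2 completes the proof. □

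**Remark 3.** The sequential complexity alone does not determine the possible speed up. Let $m\ge2$ divide $n$, put $S=2^{Nn/m}$, and take $V(\delta)=\min\{1,S\delta^N\}$. The prototype needs $O(nS)$ trials, which agrees up to a logarithm with the power class having $d=N/m$. However, the ladder $(n/m,2n/m,\dots,n)$ has weight $S^m$. By Theorem 2, the speed up without exchanges is only $O(np^{1/m})$ for every $p$.

## 6. CONCLUDING REMARKS

The trade-off between trials, processors, and exchanges of information in Lipschitz global optimization has been determined within a factor $O(R\log^3(1/\varepsilon))$, in fixed dimension and for every bound on the sublevel volumes. The obstacle to speed up is a sequence of nested searches that one processor must complete between two exchanges. Its chances in these searches multiply, whereas the chances of different processors only add. This produces the $m$th roots in (7), and the AID shows that there is no substantially greater obstacle.

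For power profiles without exchanges, the bounds agree within constants in the range of Theorem 3. Up to order $\varepsilon^{-d^2/N}$ processors give linear speed up with no common data base, and this order cannot be improved.

The results assume a known Lipschitz bound and exact trials, and their constants grow rapidly with $N$. The lower bounds concern the worst function of a class. The functions (13) are nonsmooth, so methods that exploit smoothness may do better on smaller classes. It remains open to close the logarithmic gap in (15), to treat adaptively estimated Lipschitz constants, and to handle irregular exchanges among subsets of the processors.
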